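# Generalized Kernelized Bandits: Minimax Regret Without the Curvature Constant and Without Knowing the Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *generalized kernelized bandit* (GKB), rewards follow an exponential family whose natural parameter is an unknown function of norm at most $B$ in a reproducing kernel Hilbert space. Metelli, Drago, and Mussi bounded the regret by a permanent term of order $\mathrm{poly}(B)\,\gamma_T\sqrt{T/\kappa_*}$ plus a transient term proportional to a curvature constant $\kappa_{\mathcal X}$, which can be exponential in $B$. We improve both terms with an algorithm that knows neither the exponential family nor its link. For smooth stationary kernels on $[0,1]^d$ and every family with bounded rewards, its regret is
$$\widetilde O\Big(\sqrt{T_*\,\gamma_{B^2T_*}}+B^{d/2}\Big),\qquad T_*=T/\kappa_*,$$
with no dependence on $\kappa_{\mathcal X}$. Both terms are necessary, even with a known link. For Bernoulli rewards whose best success probability is bounded away from one, this determines the minimax regret jointly in $T$, $\kappa_*$, and $B$, up to logarithms, for these kernels and for all Matérn kernels. A second version of the algorithm improves both terms of the earlier bound for arbitrary kernels.

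**Keywords:** kernelized bandits, exponential families, conditional likelihood, minimax regret

## 1 Introduction

A bandit problem with infinitely many decisions can be learned only if different decisions have related rewards. *Generalized linear bandits* (GLBs; Filippi et al., 2010) obtain this relation from an exponential family with a linear natural parameter. *Kernelized bandits* (KBs; Srinivas et al., 2010) obtain it from a reproducing kernel Hilbert space (RKHS). The GKBs of Metelli et al. (2025) contain both: decision $x$ has mean reward $\mu(f^*(x))$, where $\mu$ is the inverse link of the family and $f^*$ has RKHS norm at most $B$.

Let $\gamma_T$ be the maximal information gain. Let $1/\kappa_*$ and $1/\kappa_{\mathcal X}$ be the slope of $\mu$ at the best decision and its smallest slope over all decisions. With unit regularization, fixed noise constants, and weighted information gains bounded by $\gamma_T$, the regret theorem of Metelli et al. (2025, Theorem 6.2) reads
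$$\widetilde O\Big(\underbrace{B\big(B+\sqrt{\gamma_T}\big)\sqrt{\gamma_TT/\kappa_*}}_{\text{permanent}}+\underbrace{\kappa_{\mathcal X}B^2(B^2+\gamma_T)\gamma_T}_{\text{transient}}\Big).\tag{1}$$
Those authors leave open the removal of the leading factor $B$ and the proof of lower bounds. The bound has three further weaknesses. Its permanent term is not sublinear for rough kernels. For Bernoulli rewards $\kappa_{\mathcal X}$ can be $e^{\Theta(B)}$, and then (1) is vacuous until the horizon is exponential in $B$. Finally, the algorithm needs the exact reward family. We address all of these points (Table 1).

| | Permanent term | Transient term | Link |
|---|---|---|---|
| Metelli et al. (2025) | $B(B+\sqrt{\gamma_T})\sqrt{\gamma_TT_*}$ | $\kappa_{\mathcal X}B^2(B^2+\gamma_T)\gamma_T$ | known |
| Akhavan et al. (2025) | $B^6\gamma_T\sqrt{T_*}$ | $e^BB^{12}\gamma_T^2$ | logistic |
| **Theorem 7(a)** | $\sqrt{T_*\gamma_{B^2T_*}}$ | $B^{d/2}$ | **unknown** |
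| **Theorem 8** (lower bounds) | $\sqrt{T_*\gamma_{B^2T_*}}$ | $B^{d/2}$ | known, Bernoulli |

*Table 1: Regret for smooth stationary kernels on $[0,1]^d$ and bounded rewards, up to logarithms. Weighted information gains in the first two rows are bounded by $\gamma_T$. The lower bounds are capped at $T_*$.*

**Related Work.** Janz (2026) proved a self-normalized Bennett inequality for the martingales that underlie (1). Our results concern the regret theorem and use no inequality of that kind. The rate $\sqrt{\gamma_TT}$ is known for KBs (Valko et al., 2013; Camilleri et al., 2021), with a general lower bound for Gaussian noise by Ma and Scarlett (2026). Kayal et al. (2025) give this rate for logistic preference feedback once the horizon exceeds a threshold. The kernel bound of Ben Yahmed et al. (2026) for preference feedback has a curvature-dependent transient.

Algorithms that need not know the exponential family exist for finitely many unrelated arms (Chan, 2020; Baudry et al., 2020). Unknown links are also studied in finite-dimensional single-index bandits with random contexts (e.g., Dey et al., 2026).

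**Outline and Contributions.**

- Section 3 formulates the problem and introduces the *cell number*, a geometric quantity that replaces $\kappa_{\mathcal X}$. It is $O(B^{d/2})$ for smooth stationary kernels.
- Section 4 presents `GKB-SP` (Screen and Prune), an anytime algorithm that uses only differences of rewards.
- Section 5 develops tests and nearly unbiased estimators whose cost adapts to the unknown reward variance.
- Section 6 gives the regret bound for arbitrary kernels, allowing unbounded rewards.
- Section 7 gives the lower bounds and the minimax rate. For Matérn kernels, the transient forms a separate regime exactly when the smoothness exceeds $2$.

## 2 Preliminaries

**Notation.** We write $\sigma(u)=(1+e^{-u})^{-1}$ and $\|g\|_V^2=\langle g,Vg\rangle$, and $|\cdot|$ is the Euclidean norm on $\mathbb R^d$. The positive constants $C,c$ may change between occurrences and are universal unless stated otherwise. A tilde hides polylogarithmic factors.

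**Reproducing Kernel Hilbert Space.** Let $k$ be a kernel on $\mathcal X$, with RKHS $\mathcal H$ and feature map $\phi(x)=k(\cdot,x)$. A set of decisions is *$\rho$-separated* if $\|\phi(x)-\phi(x')\|>\rho$ for any two of its elements. Let $H(\rho)$ be the logarithm of the largest cardinality of such a set.

**Information Gain.** For $n\ge1$, define
$$\gamma_n=\max\Big\{1,\ \sup_{x_1,\dots,x_n}\tfrac12\log\det\Big(I+\sum_{i\le n}\phi(x_i)\phi(x_i)^\top\Big)\Big\},\qquad \rho_n=\sqrt{\frac{32\gamma_n}{n}},\qquad H_n=H(3\rho_n).$$
Non-integer indices are rounded up.

**Stationary Kernels.** Let $\mathcal X=[0,1]^d$ and $k(x,x')=\int e^{i\xi^\top(x-x')}\hat k(\xi)\,d\xi$ for an even probability density $\hat k$. We call $k$ *smooth stationary* if $\hat k$ has a finite fourth moment and is bounded below by a positive constant near the origin. The squared exponential kernel is an example, and its $\gamma_n$ is polylogarithmic.

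The Matérn-$\nu$ kernel has $\hat k(\xi)\asymp(1+|\xi|)^{-2\nu-d}$, so it is smooth stationary when $\nu>2$. For every $\nu>0$ it satisfies $\gamma_n=\Theta(n^{d/(2\nu+d)})$ (see Ma and Scarlett, 2026, Table 1, who credit the sharp rate to Janz).

**Canonical Exponential Family Models.** Let $P_0$ be a non-degenerate law on $\mathbb R$ whose log-moment generating function $m$ is finite everywhere. Put $P_u(dy)=e^{uy-m(u)}P_0(dy)$. This law has mean $\mu(u)=m'(u)$, variance $\dot\mu(u)>0$, and third central moment $\ddot\mu(u)$.

## 3 Generalized Kernelized Bandits with an Unknown Family

### 3.1 Problem Formulation

**Setting.** In round $t$ the learner picks $x_t\in\mathcal X$, possibly at random, and receives a fresh sample $y_t\sim P_{f^*(x_t)}$. Neither $f^*\in\mathcal H$ nor $P_0$ is known. The function $f^*$ attains its maximum at some $x^*$.

**Regret.** With $r(x)=\mu(f^*(x^*))-\mu(f^*(x))$, the regret is $R(T)=\sum_{t\le T}r(x_t)$.

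**Assumption 1.** $\|f^*\|\le B$ for a known $B\ge1$, $\ \sup_xk(x,x)\le1$, and $\gamma_n=o(n)$.

**Assumption 2.** $|\ddot\mu|\le\dot\mu$ on $\mathbb R$, and $\dot\mu\le1$ on $[\inf f^*,\sup f^*]$.

The condition $\gamma_n=o(n)$ holds for continuous kernels on compact sets. Without it, (1) is not sublinear.

Assumption 2 holds for every family supported in an interval of length one, since the absolute third central moment is then at most the variance (cf. Sawarni et al., 2024). It therefore covers the setting of Metelli et al. (2025), whose noise is bounded by $R$. One divides the rewards by $2R$, and our $B$ is then $2RBK/\mathfrak g(\tau)$ in their notation. After rescaling, the assumption also covers Gaussian and Poisson rewards.

### 3.2 Problem Characterization

**Non-Linearity.** Let $v(x)=\dot\mu(f^*(x))$ and
$$\kappa_*=\frac1{v(x^*)},\qquad\kappa_{\mathcal X}=\sup_x\frac1{v(x)},\qquad T_*=\frac T{\kappa_*},\qquad G=\sup_xr(x).$$
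We always have $G\le2B$, and $G\le1$ for rewards in a unit interval. Assumption 2 gives $e^{-|w|}\le\dot\mu(u+w)/\dot\mu(u)\le e^{|w|}$. Integrating,
$$(1-e^{-|w|})\dot\mu(u)\le|\mu(u+w)-\mu(u)|\le(e^{|w|}-1)\dot\mu(u),\tag{2}$$
$$m(u+w)-m(u)-w\mu(u)\le w^2\dot\mu(u)\qquad(|w|\le1).\tag{3}$$

**Cells.** Put $\Delta_f(x)=\sup_{\mathcal X}f-f(x)$ and $\Delta=\Delta_{f^*}$. A nonempty set is a *cell for $f$* if all $x,x'$ in it satisfy
$$\Delta_f(x')\le2\Delta_f(x)+1.\tag{4}$$
The *cell number* $\mathsf N$ is the smallest size of a partition of $\mathcal X$ into sets that are cells for every $f$ with $\|f\|\le B$. It depends only on $k$, $\mathcal X$, and $B$.

Any set of feature diameter at most $1/B$ is such a cell. The factor $2$ in (4) permits much larger ones, because $f$ may vary widely where it is far from its maximum.

**Proposition 1 (Cell Number).** *For smooth stationary kernels, $\mathsf N\le CB^{d/2}$. For Matérn kernels, $\mathsf N\le CB^{d/\nu}$ if $\nu<2$, and $\mathsf N\le CB^{d/2}\log^{d/4}(eB)$ if $\nu=2$. In all these cases $H_n\le C\log(en)$. Here $C$ depends on $k$ and $d$.*

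The proof reflects one point of a cell through another. This device and the scale $B^{-1/2}$ are familiar from the approximation of convex bodies (Macbeath, 1952; Dudley, 1974).

## 4 `GKB-SP`: Algorithm

The algorithm first discards the cells that are far from optimal. It then refines the remaining decisions in phases.

**Duels.** A *comparison* of $(x,x')$ plays both decisions and records the reward difference $D=y-y'$. After $s$ comparisons, define the concave function
$$\mathcal L_s(\theta)=\sum_{i\le s}\log\sigma(\theta D_i).$$
The procedure `Duel`$(x,x',\eta)$ makes comparisons until some $\theta$ satisfies
$$\mathcal L_s(\theta)\ge1+\max\{\mathcal L_s(\theta-\eta),\mathcal L_s(\theta+\eta)\}.$$
By concavity these $\theta$ form a compact set. The procedure returns the smallest one.

**Screening.** The procedure `Screen`$(\mathcal G,\delta)$ takes a finite set $\mathcal G$ and sets $\ell=\log(5|\mathcal G|^2/\delta)$. In sweep $s=1,2,\dots$ it plays every surviving decision once. Each ordered pair $(x,x')$ of distinct survivors thus has its own $D_1,\dots,D_s$ and $\mathcal L_s$. After each sweep:

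1. Remove every $x'$ for which some pair $(x,x')$ has $\mathcal L_s(2)-\mathcal L_s(1)\ge\ell$ or $\sum_{i\le s}(D_i-3)\ge\ell$.
2. If every remaining ordered pair has $\mathcal L_s(2)-\mathcal L_s(3)\ge\ell$, return the survivors (or any element of $\mathcal G$, if none is left).

**Designs.** Fix $\rho\in(0,1]$. For a list of pairs $\mathcal P=((x_i,z_i))_{i\le M}$, put
$$\psi_i=\phi(x_i)-\phi(z_i),\qquad V_i=\rho^2I+\sum_{j\le i}\psi_j\psi_j^\top,\qquad V=V_M.$$
A decision $z$, called an *anchor*, *covers* $x$ if $\|\phi(x)-\phi(z)\|_{V^{-1}}\le1$. The list is a *$\rho$-design* if each pair was uncovered when it was appended, that is, $\|\psi_i\|_{V_{i-1}^{-1}}>1$. We write $w_i(x,z)=\langle\psi_i,V^{-1}(\phi(x)-\phi(z))\rangle$.

**Pruning.** The procedure `Prune` takes an accuracy $\epsilon\in(0,1]$, a confidence $\delta$, an $(\epsilon/B)$-design, and finitely many disjoint nonempty sets $\mathcal A_z$, each covered by its anchor $z$. It chooses maximal $(3\epsilon/B)$-separated sets $\mathcal N_z\subseteq\mathcal A_z$ and sets
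$$L=\lceil\log_2(M+1)\rceil,\qquad J=\Big\lceil4\log\frac{2\sum_z|\mathcal N_z|}{\delta}\Big\rceil,\qquad\eta_j=\frac{2^{-j/2}\epsilon}{21\sqrt{L+1}}.$$

1. For each pair $(x_i,z_i)$, draw independent $I_j\sim\mathrm{Bernoulli}(2^{-j})$ and form
$$Z_i=\hat\theta_0+\sum_{j=1}^L2^jI_j(\hat\theta_j-\hat\theta_j').\tag{5}$$
Here $\hat\theta_j$ and $\hat\theta_j'$ come from fresh duels of that pair with accuracies $\eta_j$ and $\eta_{j-1}$. The duels of level $j\ge1$ are run only if $I_j=1$.
2. Perform step 1 independently $J$ times. For $x\in\mathcal N_z$, let $F(x)$ be the median of the $J$ values of $\sum_iw_i(x,z)Z_i$. Extend $F$ to $\mathcal A_z$ using a nearest point of $\mathcal N_z$ in feature distance.
3. Return the sets $\mathcal A_z'=\{x\in\mathcal A_z:F(x)\ge\max_{\mathcal A_z}F-12\epsilon\}$.

**Initial Cells.** There are two options. *Geometric cells* form a partition attaining $\mathsf N$ and require no samples.

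*Learned cells* are intended for high dimension. Start with no anchors, an empty design, and $\rho=1/(24B)$. While some $x$ is covered by no anchor:

- Run `Screen` on $\{x,z\}$ for each anchor $z$, using confidence $\delta/(8i^2)$ in the $i$-th such call overall.
- If some call returns both decisions, append one such pair $(x,z)$ to the design. Otherwise make $x$ an anchor.

Then assign every decision to an anchor that covers it, with each anchor assigned to itself. The cells are the output of `Prune` on these sets with accuracy $1/24$ and confidence $\delta/4$.

> **Algorithm 1: `GKB-SP`.** Input: $\mathcal X$, $k$, $B$, $\delta$.
>
> 1. Build the initial cells and pick one representative from each.
> 2. Run `Screen` on the representatives with confidence $\delta/4$. Let $\mathcal X_0$ be the union of the cells whose representatives are returned.
> 3. For $p=0,1,\dots$, with $\epsilon_p=2^{-p}$:
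>    - Pick an anchor $z\in\mathcal X_p$ and play it once.
>    - Build an $(\epsilon_p/B)$-design from scratch by appending uncovered pairs $(x,z)$, $x\in\mathcal X_p$, until $z$ covers $\mathcal X_p$.
>    - Let $\mathcal X_{p+1}$ be the output of `Prune` on $\mathcal X_p$ with accuracy $\epsilon_p$ and confidence $\delta/(8(p+1)^2)$.

## 5 `GKB-SP`: Challenges and New Technical Tools

### 5.1 Limitations of the Existing Analysis

Three steps account for the losses in (1). A confidence set for the whole function has radius of order $\sqrt{\gamma_T}$, although only values at individual decisions are needed. Comparing Hessians at two functions costs a factor $B$. Finally, converting an unweighted potential sum into a variance-weighted one costs $\kappa_{\mathcal X}$.

Pointwise confidence intervals avoid the first loss, but a non-linear link creates another difficulty. Ridge weights on $M$ points satisfy $\|w\|_2\le1$, so they do not amplify independent noise. They can, however, amplify bias by $\sqrt M$. We therefore need nearly unbiased estimates of natural parameters, obtained without knowing the family.

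### 5.2 Link-Free Tests and Estimators

Conditioning on the unordered values of two observations eliminates $P_0$. This idea is classical (Kalbfleisch, 1978; Liang and Qin, 2000), as are paired sequential tests (Girshick, 1946). We need a quantitative version that is uniform over families and retains the variance.

**Lemma 2 (Pairwise Likelihood).** *There is a universal $c_1\in(0,1/6]$ such that the following holds. Compare $(x,x')$ repeatedly, and let $\theta^*=f^*(x)-f^*(x')$, $g=\mathbb ED$, and $\ell>0$.*

1. *For every $\theta$, $\ \mathbb P(\exists s:\mathcal L_s(\theta)-\mathcal L_s(\theta^*)\ge\ell)\le e^{-\ell}$.*
2. *If $|\theta^*|\le9$ and $|\theta-\theta^*|\le1$, then*
$$\mathbb P(\mathcal L_s(\theta^*)-\mathcal L_s(\theta)<\ell)\le\exp\big(\ell/2-c_1s(\theta-\theta^*)^2(v(x)+v(x'))\big).$$
3. *If $\theta^*\ge2$ and $g\le10$, then $\mathbb P(\mathcal L_s(2)-\mathcal L_s(1)<\ell)\le\exp(\ell/2-c_1sg)$.*
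4. *$\log\mathbb Ee^{\pm D}\le\pm g+2$.*

We measure the cost of a procedure by its *weight* $W=\sum_tv(x_t)$, summed over the rounds it uses.

**Lemma 3 (Duels).** *If $|\theta^*|\le9$ and $\eta\in(0,1]$, then `Duel` stops almost surely, and its output and weight satisfy*
$$\mathbb E(\hat\theta-\theta^*)^2\le9\eta^2,\qquad\mathbb E\exp(c_1\eta^2W/2)\le12.$$

**Lemma 4 (Screening).** *Let $b$ maximize $f^*$ over $\mathcal G$. With probability at least $1-\delta$, `Screen`$(\mathcal G,\delta)$ stops, returns every $x$ with $f^*(b)-f^*(x)\le1$, returns no $x$ with $f^*(b)-f^*(x)\ge3$, and incurs regret at most*
$$|\mathcal G|\Big(G+C\ell\big(1+r(b)/v(b)\big)\Big).$$

Part 3 of Lemma 2 is what removes $\kappa_{\mathcal X}$. Evidence against a poor decision accumulates at a rate proportional to its loss, however small its own variance is.

**Lemma 5 (Designs).** *If $\rho_n\le\rho\le1$, every $\rho$-design has length $M\le3\gamma_n$. In any $\rho$-design, if $z$ covers $x$, then $w=w(x,z)$ satisfies*
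$$\|w\|_2\le1,\qquad\Big\|\phi(x)-\phi(z)-\sum_iw_i\psi_i\Big\|\le\rho.\tag{6}$$
*Moreover, $H_n\le\min\{\log|\mathcal X|,\,3\gamma_n\log(2n)\}$.*

**Lemma 6 (Pruning).** *Suppose $|f^*(x_i)-f^*(z_i)|\le9$ for all design pairs. With probability at least $1-\delta$:*

1. *each $\mathcal A_z'$ contains every maximizer of $f^*$ over $\mathcal A_z$;*
2. *every $x\in\mathcal A_z'$ has $f^*(x)\ge\sup_{\mathcal A_z}f^*-24\epsilon$;*
3. *the weight of `Prune` is at most $CMJ(L+1)^2/\epsilon^2$.*

Formula (5) is a randomized multilevel estimator in the sense of Giles (2008) and Rhee and Glynn (2015). Robust mean estimation inside kernel elimination follows Camilleri et al. (2021).

## 6 `GKB-SP`: Regret Analysis

Let $\ell_n=\log(e\log(en)/\delta)$, and let $n_B$ be the smallest $n$ with $\rho_n\le1/(24B)$. The index $n_B$ does not depend on the horizon.

**Theorem 7 (Regret Bound of `GKB-SP`).** *Under Assumptions 1 and 2, with probability at least $1-\delta$, simultaneously for all integers $T,n\ge1$, we have $R(T)\le R_{\mathrm{perm}}+R_{\mathrm{trans}}$, where*
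$$R_{\mathrm{perm}}=C\log(e\gamma_n)\sqrt{(H_n+\ell_n)\,\gamma_nT_*}+CBT_*\sqrt{\gamma_n/n}.$$

*(a) With geometric cells,*
$$R_{\mathrm{trans}}=C\,\mathsf N\big(G+\log(e\mathsf N/\delta)\big).$$

*(b) With learned cells,*
$$R_{\mathrm{trans}}=C(1+G\kappa_{\mathcal X})(\gamma_{n_B}+B)(H_{n_B}+B)\log^3(eB\gamma_{n_B}/\delta).$$

The index $n$ belongs to the analysis only. The choice $n=\lceil B^2T_*\rceil$ gives
$$R_{\mathrm{perm}}=\widetilde O\Big(\sqrt{(1+H_n)\,T_*\gamma_{B^2T_*}}\Big).$$
The multiplicative factor $B$ is gone, which answers the first question of Metelli et al. (2025). Combining part (a) with Proposition 1 gives the bound in the abstract.

**Comparison for Arbitrary Kernels.** Consider rewards in a unit interval. If $T<n_B$, then $B^2\gamma_T\ge cT$ and (1) is linear. If $T\ge n_B$, part (b) with $n=T$ and Lemma 5 give
$$\widetilde O\Big(\big(B+\sqrt{H_T}\big)\sqrt{\gamma_TT_*}+\kappa_{\mathcal X}(B+\gamma_T)^2\Big),\qquad H_T=\widetilde O(\gamma_T).$$
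Up to logarithms, this improves the permanent term of (1) by at least a factor $B$ and the transient term by at least a factor $B^2$.

**Discussion for KBs and GLBs.** For Gaussian rewards and the kernels of Proposition 1, we recover the optimal KB rate $\widetilde O(\sqrt{\gamma_TT})$. For a linear kernel in dimension $d$, the permanent term is $\widetilde O(\sqrt{d\min\{d,\log|\mathcal X|\}\,T_*})$, with $B$ only inside logarithms. These are the rates of Lee et al. (2024) for known families and of Mason et al. (2022) for finite logistic bandits. Here they are attained with an unknown family.

## 7 Lower Bounds and Minimax Regret

Fix a family, which the learner may now know. Define
$$\mathcal F_B=\{f\in\mathcal H:\|f\|\le B,\ 0\le\max f\le1\},\qquad R^*(T)=\inf_{\text{learner}}\ \sup_{f^*\in\mathcal F_B}\mathbb E\,R(T).$$
Put $T_0=T\dot\mu(0)$. On $\mathcal F_B$, the quantities $T_0$ and $T_*$ differ by a factor at most $e$.

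For Bernoulli rewards we take $\mu(u)=\sigma(u-a)$ with $a\ge0$. Then $\kappa_*\asymp e^a$ can be varied independently of $B$.

**Theorem 8 (Lower Bounds).**

*(a) Let $\mathcal X$ be a compact metric space, let $k\le1$ be continuous, and let $|\ddot\mu|\le\dot\mu$. Suppose that $T_0\ge1$ and that $n=\lceil B^2T_0\rceil$ satisfies $\gamma_n\ge8\log(e+en)$. Then*
$$R^*(T)\ge c\min\Big\{T_0,\sqrt{T_0\gamma_n/\log(e+en)}\Big\}.$$

*(b) Let $k$ be smooth stationary or Matérn, and let the rewards be Bernoulli. There are $c,B_0>0$, depending only on $k$ and $d$, such that for all $T\ge1$, $a\ge0$, and $B\ge B_0$,*
$$R^*(T)\ge c\min\{T_0,B^{d/2}\}.$$

Part (a) carries the optimal-design construction of Ma and Scarlett (2026) from Gaussian noise to exponential families. Part (b) hides a narrow region of non-negligible reward, in the spirit of Dong et al. (2019).

**Corollary 9 (Minimax Regret).** *For every smooth stationary or Matérn kernel there is $B_0$ such that, for Bernoulli rewards and all $T\ge1$, $a\ge0$, and $B\ge B_0$,*
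$$R^*(T)=\widetilde\Theta\Big(\min\Big\{T_0,\ \sqrt{T_0\,\gamma_{B^2T_0}}+B^{d/2}\Big\}\Big).$$
*The hidden factors depend only on $k$, $d$, and logarithms of $B$ and $2+T_0$. The upper bound is attained by `GKB-SP`.*

For Matérn kernels the rate is
$$\min\Big\{T_0,\ B^{\frac d{2\nu+d}}\,T_0^{\frac{\nu+d}{2\nu+d}}+B^{\frac d2}\Big\}.$$
For $\nu\le2$, the last term does not affect the order. For $\nu>2$, the regret has three regimes, up to logarithms. It is linear until $T_0\asymp B^{d/2}$, stays at $B^{d/2}$ until $T_0\asymp B^{d(2\nu+d-2)/(2\nu+2d)}$, and then follows the KB rate at horizon $T_0$.

The Matérn RKHS on the cube contains the constants, and our hard instances have norm at most $B/2$. For $a\le cB$ the offset can therefore be moved into $f^*$, so the same lower bounds hold for the standard logistic link.

## 8 Conclusions

For smooth stationary kernels in fixed dimension, the exponential transient in the known GKB bounds can be replaced by $B^{d/2}$, and this order is optimal. Not knowing the exponential family costs at most logarithmic factors in Corollary 9.

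Our universal constants are very large and have not been optimized. The method requires a fixed decision set, and it uses the full exponential family model rather than only its mean. We do not claim that the transient in Theorem 7(b) is optimal.

## Appendix A. Proofs

### A.1 Proofs of Section 3

**Proof of Proposition 1.** Constants here depend on $k$ and $d$. Every $f\in\mathcal H$ extends to the RKHS of $k$ on $\mathbb R^d$ with the same norm. Define
$$\omega_1(h)=\sup_{|u|\le h}\|\phi(u)-\phi(0)\|,\qquad\omega_2(h)=\sup_{|u|\le h}\|\phi(u)+\phi(-u)-2\phi(0)\|.$$
The spectral representation gives
$$\omega_1(h)^2\le\int\min\{4,h^2|\xi|^2\}\hat k(\xi)\,d\xi,\qquad\omega_2(h)^2\le\int\min\{16,h^4|\xi|^4\}\hat k(\xi)\,d\xi.$$
For $h\le1$ we obtain $\omega_1(h)\le Ch^\alpha$ for some $\alpha>0$. Since $\rho_n\ge n^{-1/2}$, a uniform grid shows that $H_n\le C\log(en)$. Also $\omega_2(h)$ is at most $Ch^2$, $Ch^\nu$, and $Ch^2\sqrt{\log(e/h)}$ in the three respective cases.

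Choose $0<\eta\le h\le1/2$ with
$$B\omega_2(\sqrt d\,h)\le1/2,\qquad B\omega_1(\sqrt d\,\eta)\le1/2.$$
We can take $\log(1/\eta)\le C\log(eB)$, and $1/h$ at most $CB^{1/2}$, $CB^{1/\nu}$, and $CB^{1/2}\log^{1/4}(eB)$, respectively.

Cut $[0,1/2]$ at the points $t_1=\eta$ and $t_{i+1}=t_i+\min\{t_i,h\}$, and mirror the cuts onto $[1/2,1]$. This gives at most $C(1/h+\log(1/\eta))$ intervals. If $t,t'$ lie in the same interval, then $|t-t'|\le h$ and $2t-t'\in[-\eta,1+\eta]$. Partition the cube into products of these intervals.

Let $x,x'$ lie in one product and let $\|f\|\le B$. The point $x''=2x-x'$ is within $\sqrt d\,\eta$ of the cube. Hence
$$f(x'')\le\max_{\mathcal X}f+\tfrac12,\qquad f(x')+f(x'')-2f(x)\ge-\tfrac12.$$
Together these give $\Delta_f(x')\le2\Delta_f(x)+1$. Counting the products completes the proof. ∎

### A.2 Proofs of Section 5

We let the algorithm run indefinitely and analyze each procedure conditionally on the history at its call. We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $e^\ell$ with probability at most $e^{-\ell}$.

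**Proof of Lemma 2.** Put $u=f^*(x)$ and $u'=f^*(x')$. Relative to $P_0\otimes P_0$, the density of $(y,y')$ is proportional to
$$e^{\theta^*(y-y')/2}\,e^{(u+u')(y+y')/2}.$$
The second factor is symmetric in $y,y'$. So the law of $D$ is $e^{\theta^*D/2}$ times a symmetric measure, and
$$\mathbb P(D=\pm a\mid|D|=a)=\sigma(\pm\theta^*a)\qquad(a>0).$$
Thus $\mathbb E[\sigma(\theta D)/\sigma(\theta^*D)]=1$, and Ville's inequality gives part 1. Part 4 follows from (3), independence, and $v\le1$.

*An affinity bound.* Let $A_a(\theta,\theta')=\sum_\pm\sqrt{\sigma(\pm\theta a)\sigma(\pm\theta'a)}$. We claim that
$$\mathbb E[1-A_{|D|}(\theta,\theta')]\ge c_1(\theta-\theta')^2\,\mathbb ED^2\qquad\text{if }|\theta|,|\theta'|,|g|\le10.\tag{7}$$
Using $|\sqrt p-\sqrt q|\ge|p-q|/2$ on $[0,1]$ and $\sigma'(t)\ge e^{-|t|}/4$,
$$1-A_a(\theta,\theta')=\tfrac12\sum_\pm\Big(\sqrt{\sigma(\pm\theta a)}-\sqrt{\sigma(\pm\theta'a)}\Big)^2\ge\tfrac1{64}(\theta-\theta')^2a^2e^{-20a}.$$
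By (3), $\mathbb E\cosh(y-\mu(u))\le e^{v(x)}\le1+2v(x)$, so $\mathbb E(y-\mu(u))^4\le48v(x)$. The same holds for $y'$. Since $\mathbb ED^2=g^2+v(x)+v(x')$ and $|g|\le10$,
$$\mathbb ED^4\le27\big(g^4+48v(x)+48v(x')\big)\le C\,\mathbb ED^2.$$
Under the probability measure with density $D^2/\mathbb ED^2$, the mean of $|D|$ is therefore at most a universal constant. Jensen's inequality gives $\mathbb E[D^2e^{-20|D|}]\ge c\,\mathbb ED^2$, which proves (7). We may take $c_1\le1/6$.

*Part 2.* Assumption 2 gives $|g|\le|\theta^*|\le9$. Markov's inequality applied to $e^{(\mathcal L_s(\theta)-\mathcal L_s(\theta^*))/2}$ bounds the probability by $e^{\ell/2}(\mathbb EA_{|D|}(\theta,\theta^*))^s$. Now apply (7).

*Part 3.* Let $q(t)=\sqrt{\sigma(t)/\sigma(2t)}$. For $a\ge0$ we have $q(-a)=e^{a/2}q(a)$ and $q(a)\ge2^{-1/2}$, so $q(-a)-q(a)\ge a/3$. With $t_a=\sigma(\theta^*a)-\sigma(2a)\ge0$,
$$\mathbb E[q(D)\mid|D|=a]=A_a(1,2)-t_a\big(q(-a)-q(a)\big)\le A_a(1,2)-at_a/3,$$
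$$\mathbb E[D\mid|D|=a]=a\tanh a+2at_a\le a^2+2at_a.$$
By (7) and $c_1\le1/6$,
$$1-\mathbb Eq(D)\ge c_1\mathbb ED^2+\tfrac13\mathbb E\big[|D|\,t_{|D|}\big]\ge c_1g.$$
Markov's inequality for $\prod_{i\le s}q(D_i)$ completes the proof. ∎

**Proof of Lemma 3.** Let $\tau$ be the number of comparisons, and put $h=c_1\eta^2(v(x)+v(x'))\le1$. If $\tau>s$, then $\theta^*$ fails the stopping condition at time $s$. Lemma 2(2) therefore gives
$$\mathbb P(\tau>s)\le2e^{1/2}e^{-hs}\le4e^{-hs}$$
for integers $s\ge0$. Thus $\mathbb P(h\tau>t)\le4e^{1-t}$ for real $t\ge0$, and $\mathbb Ee^{h\tau/2}\le1+4e\le12$. Since $h\tau=c_1\eta^2W$, this is the weight bound.

Suppose $\hat\theta\ge\theta^*+(1+t)\eta$ with $t>0$. The chord of $\mathcal L_\tau$ over $[\hat\theta-\eta,\hat\theta]$ has slope at least $1/\eta$. By concavity, so does the chord over $[\theta^*,\theta^*+t\eta]$. Hence $\mathcal L_\tau(\theta^*+t\eta)-\mathcal L_\tau(\theta^*)\ge t$, which has probability at most $e^{-t}$ by Lemma 2(1). The other tail is symmetric, so
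$$\mathbb E(\hat\theta-\theta^*)^2\le\eta^2\Big(1+\int_0^\infty4(1+t)e^{-t}dt\Big)=9\eta^2.\qquad∎$$

**Proof of Lemma 4.** Give each decision an infinite i.i.d. reward sequence, so that all pair statistics are defined for every $s$. Call $x$ *near* if $f^*(b)-f^*(x)<2$, and *far* otherwise. Put $g_x=\mu(f^*(b))-\mu(f^*(x))$ and
$$s^*=\Big\lceil\frac{12\ell}{c_1v(b)}\Big\rceil,\qquad s_x=\Big\lceil\frac{2\ell}{c_1g_x}\Big\rceil\quad(x\text{ far}).$$
By (2), a far $x$ has $g_x\ge v(b)/2$, so $s_x\le s^*$. A near $x$ has $g_x\le e^2v(b)$ and $v(x)\ge e^{-2}v(b)$.

By concavity, $\theta\mapsto\mathcal L_s(\theta+1)-\mathcal L_s(\theta)$ is nonincreasing. For a given ordered pair, each of the following statements fails with probability at most $e^{-\ell}$.

1. *If $\theta^*\le1$, then $\mathcal L_s(2)-\mathcal L_s(1)<\ell$ for all $s$.* The difference is at most $\mathcal L_s(\theta^*+1)-\mathcal L_s(\theta^*)$, so Lemma 2(1) applies.
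2. *If $\theta^*\le1$, then $\sum_{i\le s}(D_i-3)<\ell$ for all $s$.* Here $g\le1$, so the exponential of the sum is a supermartingale by Lemma 2(4).
3. *If $\theta^*\ge3$, then $\mathcal L_s(2)-\mathcal L_s(3)<\ell$ for all $s$.* The difference is at most $\mathcal L_s(\theta^*-1)-\mathcal L_s(\theta^*)$, so Lemma 2(1) applies.
4. *If both decisions are near, then $\mathcal L_{s^*}(2)-\mathcal L_{s^*}(3)\ge\ell$.* The difference is at least $\mathcal L_{s^*}(\theta^*)-\mathcal L_{s^*}(\theta^*+1)$, so Lemma 2(2) applies.
5. *If the pair is $(b,x)$ with $x$ far, a removal condition holds at $s_x$.* For $g_x\le10$, use Lemma 2(3). For $g_x>10$, Lemma 2(4) gives
$$\mathbb P\Big(\sum_{i\le s_x}(D_i-3)<\ell\Big)\le e^{\ell+s_x(5-g_x)}\le e^{\ell-s_xg_x/2}\le e^{-\ell}.$$

With probability at least $1-\delta$, all five statements hold for all pairs. By statements 1 and 2, no decision with $f^*(b)-f^*(x)\le1$ is removed. In particular, $b$ survives. Statement 3 then excludes every $x$ with $f^*(b)-f^*(x)\ge3$ from the output. By statement 5, a far $x$ is played at most $s_x$ times. By statement 4, the procedure stops by sweep $s^*$.

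Finally, write $r(x)=g_x+r(b)$. For each decision, the first summand contributes at most $s_xg_x\le G+C\ell$ if it is far, and at most $s^*g_x\le C\ell$ if it is near. The second contributes at most $s^*r(b)\le C\ell\,r(b)/v(b)$. ∎

**Proof of Lemma 5.** Suppose the design has at least $i=\lceil3\gamma_n\rceil\le4\gamma_n$ pairs. Each pair more than doubles the determinant, so
$$\log\det(\rho^{-2}V_i)>i\log2>2\gamma_n.$$
Put $q=\lceil\rho^{-2}\rceil\le2\rho^{-2}$. Then
$$\rho^{-2}V_i\preceq I+2q\sum_{j\le i}\big(\phi(x_j)\phi(x_j)^\top+\phi(z_j)\phi(z_j)^\top\big).$$
The right side corresponds to $4qi\le32\gamma_n/\rho^2\le n$ decisions, counted with repetition. Its log-determinant is at most $2\gamma_n$, a contradiction. Since $\rho_n\to0$, this also shows that every greedy construction of a design terminates.

For $\psi=\phi(x)-\phi(z)$, the definition of $V$ gives
$$\psi-\sum_iw_i\psi_i=\rho^2V^{-1}\psi,\qquad\|w\|_2^2+\rho^2\|V^{-1}\psi\|^2=\|\psi\|_{V^{-1}}^2\le1.$$
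These identities imply (6).

The bound $H_n\le\log|\mathcal X|$ is immediate, and $H_n=0$ if $\rho_n>1$. Otherwise, build a $\rho_n$-design in which one anchor covers $\mathcal X$. By (6), the map $x\mapsto\sum_iw_i\psi_i$ sends a $3\rho_n$-separated set to vectors at mutual distance greater than $\rho_n$. These vectors lie in a ball of radius $3$ in a space of dimension at most $3\gamma_n$. Comparing volumes bounds their number by $(1+6/\rho_n)^{3\gamma_n}\le(2n)^{3\gamma_n}$. ∎

**Proof of Lemma 6.** If $M=0$, nothing is played and the sampling errors below vanish. Assume $M\ge1$.

*Accuracy.* The expectation of (5) telescopes to that of a duel with accuracy $\eta_L$. By Lemma 3 and independence,
$$\big|\mathbb EZ_i-\langle f^*,\psi_i\rangle\big|\le3\eta_L\le\epsilon/\sqrt M,$$
$$\operatorname{Var}Z_i\le9\eta_0^2+\sum_{j=1}^L2^j\cdot18(\eta_j^2+\eta_{j-1}^2)\le54(L+1)\eta_0^2\le\epsilon^2/8.$$
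Fix $x\in\mathcal N_z$. By (6), the sum $\sum_iw_iZ_i$ has variance at most $\epsilon^2/8$. Its mean differs from $f^*(x)-f^*(z)$ by at most $\|w\|_1\epsilon/\sqrt M+\epsilon\le2\epsilon$. By Chebyshev's inequality, its error exceeds $3\epsilon$ with probability at most $1/8$.

By Hoeffding's inequality, the median has error above $3\epsilon$ with probability at most $e^{-2J(3/8)^2}\le e^{-J/4}$. Take a union bound over the sets $\mathcal N_z$. Passing to a nearest point adds at most $3\epsilon$. So, with probability at least $1-\delta/2$,
$$|F(x)-(f^*(x)-f^*(z))|\le6\epsilon\qquad\text{for all }z\text{ and all }x\in\mathcal A_z.$$
Claims 1 and 2 follow.

*Weight.* Let $\lambda=c_1\eta_L^2/2$. By Lemma 3 and Jensen's inequality, a duel with accuracy $\eta_j$ and weight $W'$ has $\mathbb Ee^{\lambda W'}\le12^{2^{j-L}}$. The exponential moment contributed by level $j\ge1$ of (5) is therefore at most
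$$1+2^{-j}\big(144^{2^{j-L}}-1\big)\le1+143\cdot2^{-L},$$
by convexity of $t\mapsto144^t$ on $[0,1]$. The same bound holds for level $0$. Independence gives
$$\mathbb Ee^{\lambda W}\le\exp\big(143MJ(L+1)2^{-L}\big).$$
With probability at least $1-\delta/2$, therefore,
$$W\le\frac2{c_1\eta_0^2}\Big(143MJ(L+1)+2^L\log\frac2\delta\Big).$$
Since $2^L\le4M$ and $\log(2/\delta)\le J$, claim 3 follows. ∎

### A.3 Proofs of Section 6

**Proof of Theorem 7.** The confidence parameters of all calls sum to at most $\delta$. We verify below that each call satisfies the hypotheses of its lemma whenever the earlier calls satisfied their conclusions. Hence all conclusions hold together with probability at least $1-\delta$. We work on this event.

*Step 1: initial cells.* Geometric cells are cells for $f^*$, one of them contains $x^*$, and they cost nothing.

For learned cells, Lemma 4 shows that a new anchor differs in $f^*$-value by more than $1$ from every earlier anchor. There are thus at most $2B+1\le3B$ anchors. Lemma 4 also shows that every appended pair has $|f^*(x)-f^*(z)|<3$. By Lemma 5 there are at most $3\gamma_{n_B}$ such pairs.

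The construction therefore makes at most $9B(\gamma_{n_B}+B)$ calls to `Screen`. Since $r\le G\kappa_{\mathcal X}v$ and $\kappa_{\mathcal X}\ge1$, each call has regret at most
$$C(1+G\kappa_{\mathcal X})\log(eB\gamma_{n_B}/\delta).$$
By Lemma 6, the call to `Prune` has regret at most
$$CG\kappa_{\mathcal X}\,\gamma_{n_B}\big(H_{n_B}+\log(eB/\delta)\big)\log^2(e\gamma_{n_B}).$$
On each returned set, $f^*$ varies by at most $1$, so (4) holds. One of these sets contains $x^*$. All these costs are within the bound in (b).

*Step 2: screening.* By (4), the representative of the cell containing $x^*$ has $\Delta\le1$, so Lemma 4 returns it. The best representative $b$ also has $\Delta(b)\le1$. Every returned representative thus has $\Delta<4$, and (4) gives
$$x^*\in\mathcal X_0,\qquad\Delta\le9\ \text{ on }\mathcal X_0.$$
By (2), $r(b)/v(b)\le e-1$. With $N$ cells, this step costs at most $CN(G+\log(eN/\delta))$. Taking $N=\mathsf N$ gives the transient in (a). For learned cells $N\le3B$, and the cost is absorbed in (b).

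*Step 3: phases.* By induction and Lemma 6, $x^*\in\mathcal X_p$ and $\Delta\le\min\{9,48\epsilon_p\}$ on $\mathcal X_p$. In particular, the hypothesis of that lemma holds in every phase. By (2),
$$r(x)\le C\epsilon_p\min\{v(x),1/\kappa_*\}\qquad(x\in\mathcal X_p).\tag{8}$$
Fix $T$ and $n$, and put
$$\Lambda=\gamma_n(H_n+\ell_n)\log^2(e\gamma_n),\qquad\epsilon=B\rho_n+\sqrt{\Lambda/T_*}.$$
By (8), phases with $\epsilon_p<\epsilon$ contribute at most $C\epsilon T_*$ during the first $T$ rounds.

If $\epsilon_p\ge\epsilon$, then $\epsilon_p/B\ge\rho_n$ and $p\le\log_2n$. Hence $M\le3\gamma_n$ and $J\le C(H_n+\ell_n)$. By Lemma 6, the phase has weight at most $C\Lambda/\epsilon_p^2$, including the single play of its anchor. By (8), its regret is at most $C\Lambda/\epsilon_p$. These phases together contribute at most $C\Lambda/\epsilon$.

The total over all phases is at most
$$C(\epsilon T_*+\Lambda/\epsilon)\le C\big(B\rho_nT_*+\sqrt{\Lambda T_*}\big),$$
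which is $R_{\mathrm{perm}}$. ∎

### A.4 Proofs of Section 7

**Proof of Theorem 8(a).** For a probability measure $\pi$ on $\mathcal X$, let $\Sigma_\pi=\mathbb E_\pi[\phi\phi^\top]$. The map $\pi\mapsto\log\det(I+n\Sigma_\pi)$ is weakly continuous, because $x\mapsto\phi(x)\phi(x)^\top$ is continuous in trace norm on a compact space. Let $\pi$ be a maximizer, and put
$$V=I+n\Sigma_\pi,\qquad d_\pi=\operatorname{tr}(n\Sigma_\pi V^{-1}).$$
Differentiating toward a point mass gives $n\|\phi(x)\|_{V^{-1}}^2\le d_\pi$ for all $x$. The $\pi$-average of the left side is $d_\pi$, so equality holds $\pi$-almost surely.

Each eigenvalue $t$ of $n\Sigma_\pi$ is at most $n$, and $\log(1+t)\le\frac t{1+t}(1+\log(1+t))$. Therefore
$$2\gamma_n\le\log\det V\le d_\pi\log(e+en).\tag{9}$$
In particular, $d_\pi\ge16$.

Draw $z\sim\pi$ and let $h_z=(n/d_\pi)V^{-1}\phi(z)$. Cauchy–Schwarz, $V\succeq I$, and $V\succeq n\Sigma_\pi$ give
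$$h_z(z)=1,\qquad|h_z(x)|\le1,\qquad\|h_z\|^2\le n/d_\pi,\qquad\mathbb E_z\,h_z(x)^2\le1/d_\pi.$$
Take $f_z=\epsilon h_z$ with $\epsilon^2=\min\{1,d_\pi/(16T_0)\}$. Since $n\le2B^2T_0$, we have $\|f_z\|\le B/2$ and $f_z\in\mathcal F_B$.

Fix a learner. Let $\mathbb Q_0$ and $\mathbb Q_z$ be the laws of its history under $f^*=0$ and $f^*=f_z$. By (3), $\mathrm{KL}(P_0\|P_w)\le w^2\dot\mu(0)$ for $|w|\le1$. The chain rule gives
$$\mathbb E_z\,\mathrm{KL}(\mathbb Q_0\|\mathbb Q_z)\le T_0\epsilon^2/d_\pi\le1/16.$$
Let $U_z=T^{-1}\sum_th_z(x_t)\in[-1,1]$. By Pinsker's and Jensen's inequalities,
$$\mathbb E_z\mathbb E_{\mathbb Q_z}U_z\le d_\pi^{-1/2}+\sqrt{1/8}\le2/3.$$
Under $f_z$ we have $r(x)\ge e^{-1}\dot\mu(0)\,\epsilon\,(1-h_z(x))$. The average regret is thus at least $T_0\epsilon/(3e)$, and (9) completes the proof. ∎

**Proof of Theorem 8(b).** Let $\zeta$ be a smooth even probability density supported in a centered ball of radius at most $1/\sqrt d$ on which $\hat k$ is bounded below. Define
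$$q(x)=|x|^2\int\cos(\xi^\top x)\zeta(\xi)\,d\xi=-\int e^{i\xi^\top x}\,\nabla^2\zeta(\xi)\,d\xi,$$
where $\nabla^2$ is the Laplacian. In the RKHS on $\mathbb R^d$, every translate of $q$ has squared norm $\|q\|^2=\int|\nabla^2\zeta|^2/\hat k<\infty$. Also $q(0)=0$, and $q(x)\ge|x|^2/2$ on $[-1,1]^d$.

Put $\beta=B/(2\|q\|)$. For $z$ uniform on the cube, let $f_z=-\beta q(\cdot-z)$. Then $\|f_z\|\le B/2$ and $\max_{\mathcal X}f_z=0$. The best success probability is $p=\sigma(-a)\in[e^{-a}/2,1/2]$. For every $x$,
$$\mathbb E_z\,\mu(f_z(x))\le2p\int_{\mathbb R^d}e^{-\beta|u|^2/2}du=\frac pU,\qquad U:=\frac12\Big(\frac\beta{2\pi}\Big)^{d/2}.$$
Choose $B_0$ so that $U\ge4$, and let $t_0=\min\{T,\lfloor U/(2p)\rfloor\}$.

Condition on the learner's internal randomness. Let $x_1^0,x_2^0,\dots$ be the decisions it plays when all rewards are zero, and put $S_z=\sum_{t\le t_0}\mu(f_z(x_t^0))$. These decisions do not depend on $z$, so $\mathbb E_zS_z\le t_0p/U$.

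Under $f_z$, the first $t_0$ rewards all vanish with probability at least $1-S_z$. On that event the regret is at least $t_0p-S_z\ge0$. The average regret is therefore at least
$$\mathbb E_z[(1-S_z)(t_0p-S_z)]\ge t_0p\Big(1-\frac{1+t_0p}U\Big)\ge\frac{t_0p}4.$$
Finally, $t_0p\ge\min\{Tp,U/4\}$ and $Tp\ge T_0$. ∎

**Proof of Corollary 9.** On $\mathcal F_B$, each round has regret at most $\sigma(1-a)\le2e\dot\mu(0)$, so $R(T)\le2eT_0$ always. Theorem 7(a), with $n=\lceil B^2T_0\rceil$ and $\delta=1/(2+T_0)$, then gives
$$R^*(T)=\widetilde O\big(\min\{T_0,\sqrt{T_0\gamma_n}+\mathsf N\}\big).$$
Proposition 1 finishes the upper bound, except for Matérn kernels with $\nu<2$. For those kernels,
$$\min\{T_0,B^{d/\nu}\}\le T_0^{\frac{\nu+d}{2\nu+d}}\big(B^{d/\nu}\big)^{\frac\nu{2\nu+d}}\le C\sqrt{T_0\gamma_n},$$
so $\mathsf N$ is absorbed.

If $T_0<1$, the lower bound follows from Theorem 8(b). Suppose $T_0\ge1$, so that $n\ge B_0^2$. The kernel is strictly positive definite, because $\hat k$ is positive on an open set. Repeating any $j$ distinct decisions equally often gives $\gamma_n\ge\frac j2\log n-O_j(1)$, so $\gamma_n/\log n\to\infty$. For $B_0$ large enough, both parts of Theorem 8 therefore apply. The larger of the two bounds has the claimed order. ∎
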